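# A Communication-Free Separation Principle for Generic Linear Multi-Agent Systems with More Sensors than Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the topology-switching protocol of Wei, Cheng, Clark, and Sinopoli, a disconnected agent estimates the global state from its own measurements and reconnects before an error bound grows too large. We ask whether these observers need to reconnect at all. Suppose that each of $N\ge2$ agents has at least one input and one output, that there are more outputs than agents, and that the plant has order $n\ge N$. For a generic plant and a generic given feedback gain, we prove that constant local observer gains achieve any error decay rate, without communication or added dynamics. If $n\ge2N$, they assign the entire error spectrum. With one output per agent and odd $n$, such assignment fails on an open set. For an arbitrary plant whose feedback gain may also be designed, the disconnected loop can be stabilized exactly when all fixed modes are stable. A stable design stays in a safe neighborhood of the origin for sufficiently small initial conditions and disturbances. We do not require an observer gain to stabilize its agent's observable subsystem, and we show that this requirement can by itself make communication necessary.

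**Index Terms**—Multi-agent systems, decentralized observers, separation principle, pole assignment, fixed modes.

## I. Introduction

In vehicle formations and power networks, several agents act on one plant and each measures only part of its state. A common design starts from a centralized feedback $u=Kx$. Each agent estimates the global state and applies its own rows of $K$ to that estimate.

An agent does not know the inputs of the others, so its observer predicts them from its own estimate. Every estimation error therefore disturbs every other observer. Smith and Hadaegh [1] showed that this coupling creates additional closed-loop modes, and they used communication to move them. Later designs also exchange estimates over a network [2]–[4]. They use, for example, a strongly connected graph with an extra compensator [2], or a large coupling gain [3].

Staying on a network costs energy and exposes the agents to attack. Griffioen et al. [5] therefore let agents disconnect between triggering events. Wei, Cheng, Clark, and Sinopoli [6], [7] added safety guarantees by keeping the estimation error below a threshold at all times. Their protocol bounds the growth of the error during disconnection and restores it under full connectivity.

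This leaves open whether the error has to grow during disconnection. Xu and Zhang [8] studied communication-free observers of the same form, assuming that gains stabilizing the coupled error dynamics exist. We address the existence question. The observer equations of [6] are kept unchanged, and their gains are treated as free matrices.

We prove the following results.

- Suppose that $n\ge N$, every agent has an input and an output, and some agent has two outputs. For generic $(A,B,C,K)$, local gains achieve any error decay rate on any fixed topology, including the empty one. If $n\ge2N$, they assign the whole error spectrum (Theorem 1).
- With one output per agent, odd $n$, and no communication, spectrum assignment fails on an open set of data (Proposition 2).
- For an arbitrary plant, $K$ and the observer gains can jointly stabilize the disconnected loop if and only if all fixed modes are stable. A quadratic certificate with one weighting matrix per agent then exists (Theorem 2).
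- Two design rules of [6], locally stabilizing observer gains and a common weighting matrix, can each force reconnection on a plant without fixed modes (Section VI).

The closest result to Theorem 1 is X. Wang's theorem on decentralized static pole assignment [9]. It covers generic systems whose channels have equally many inputs and whose gains have more entries than there are poles. We borrow its idea of perturbing a degenerate infinite gain; see also [10]. That theorem does not apply here, because our error systems repeat one plant model $N$ times and have block-diagonal output matrices. They therefore lie in a proper subvariety of all systems. Theorem 2 strengthens the Wang–Davison theorem [11] by showing that this one observer structure stabilizes every plant that any decentralized linear time-invariant (LTI) controller stabilizes. Its proof uses the single-channel reduction of Corfmat and Morse [12].

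Section II recalls the model, and Section III states the problem. Section IV treats a given feedback gain, and Section V treats joint design. Section VI gives examples, and Section VII concludes.

## II. Model and Preliminaries

### A. Notation

Matrices are real unless stated otherwise. The $k$th standard basis column is $\iota_k$, and $c\triangleq\iota_1^\top$, with sizes given by context. The $k\times k$ matrix $J_k$ has ones on its superdiagonal and zeros elsewhere.

A set is *Zariski open* if its complement is the common zero set of a family of polynomials. A property is *generic* if it holds on a nonempty Zariski-open set. Such a set is open, dense, and of full measure.

### B. System Model

There are $N\ge2$ agents and a plant

$$\dot x=Ax+\sum_{i=1}^NB_iu_i+w,\qquad y_i=C_ix+v_i, \tag{1}$$

with $x\in\mathbb R^n$, $u_i\in\mathbb R^{m_i}$, and $y_i\in\mathbb R^{p_i}$. We take $m_i,p_i\ge1$ and put $p\triangleq\sum_ip_i$. A missing actuator or sensor is represented by a zero matrix, which is a nongeneric case. The matrices $B$ and $C$ collect the $B_i$ and $C_i$.

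### C. Decentralized State Estimation

Fix a graph Laplacian $\mathcal L$ and a coupling gain $\eta\ge0$. As in [5], [6], agent $i$ runs

$$u_i=K_i\hat x_i,\qquad \dot{\hat x}_i=A_{bk}\hat x_i+L_i(y_i-C_i\hat x_i)-\eta\sum_j\mathcal L_{ij}\hat x_j, \tag{2}$$

where $A_{bk}\triangleq A+\sum_jB_jK_j$. Here $L_i$ denotes the gain that agent $i$ uses on this topology. Full disconnection is the case $\mathcal L=0$, in which $L_i$ is the matrix $\hat L_i$ of [6].

In [6], $\hat L_i$ is chosen to stabilize the observable part of $(A,C_i)$. The safety analysis there does not use this property, and we do not impose it.

### D. Error Dynamics and Closed-Loop Dynamics

Let $e$ stack the errors $e_i\triangleq x-\hat x_i$. Put $E\triangleq[B_1K_1\ \cdots\ B_NK_N]$ and $\mathcal I\triangleq[I_n\ \cdots\ I_n]^\top$. Then

$$\dot x=A_{bk}x-Ee+w,\qquad \dot e=A_e(\mathcal L)e+\mathcal Iw-\mathsf Lv, \tag{3}$$

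where $A_e(\mathcal L)=\mathsf F-\mathsf L\mathsf C$ and

$$\mathsf F=I_N\otimes A_{bk}-\mathcal IE-\eta\mathcal L\otimes I_n,\qquad \mathsf L=\operatorname{diag}(L_i),\qquad \mathsf C=\operatorname{diag}(C_i). \tag{4}$$

The closed-loop spectrum is the union of the spectra of $A_{bk}$ and $A_e(\mathcal L)$.

### E. Fixed Modes

A *fixed mode* is a complex number that is an eigenvalue of $A_D\triangleq A+\sum_iB_iD_iC_i$ for every choice of the matrices $D_i$. By [11], the plant can be internally stabilized by local LTI dynamic output feedback if and only if every fixed mode has negative real part.

## III. Problem Formulation

Let the safe set $\mathcal C$ contain the origin in its interior. Following [6], we certify safety with the sets

$$\mathcal B=\{x:x^\top H_bx\le1\},\qquad \Omega=\{e:e^\top\bar Pe\le1\}.$$

We do not restrict $\bar P$ to the form $I_N\otimes P_e$ used there.

**Proposition 1.** *Let $A_{bk}$ be Hurwitz, and let $\bar P\succ0$ satisfy*

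$$A_e(0)^\top\bar P+\bar PA_e(0)\prec0. \tag{5}$$

*After rescaling $\bar P$, there exist $H_b\succ0$ and $\delta>0$ such that $\mathcal B\subseteq\mathcal C$ and, under full disconnection, $\mathcal B\times\Omega$ is forward invariant whenever $\|w(t)\|_2,\|v(t)\|_2\le\delta$ for all $t$.*

*Proof.* Take a strict Lyapunov matrix $H_b$ for $A_{bk}$, scaled so that $\mathcal B\subseteq\mathcal C$. Then $x^\top H_bA_{bk}x\le-\gamma$ on $\partial\mathcal B$ for some $\gamma>0$. Scale $\bar P$ so that $|x^\top H_bEe|\le\gamma/2$ on $\partial\mathcal B\times\Omega$. For small $\delta$, the derivative of $e^\top\bar Pe$ is negative on $\partial\Omega$, and the derivative of $x^\top H_bx$ is negative on $\partial\mathcal B\times\Omega$. ∎

For small disturbances, the agents can therefore remain disconnected forever if $A_{bk}$ and $A_e(0)$ are Hurwitz.

**Problem 1.**

1. For a given $K$, when can the gains $L_i$ give $A_e(0)$ a prescribed decay rate or spectrum?
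2. For which plants can $K$ and the $L_i$ make both $A_{bk}$ and $A_e(0)$ Hurwitz?

## IV. Observer Design for a Given Feedback Gain

We first give a criterion for pole assignment by block-diagonal gains. Under this criterion, $n-1$ linear combinations of the errors act as one centralized compensator that reads the outputs of all agents. We then show that the criterion extends from a single example to generic data, and we construct such an example.

### A. A Criterion for Pole Assignment

We work in a class slightly larger than (4). Fix $n\ge3$ and $n'\in\{n-1,n\}$, and put

$$q\triangleq n+(N-1)n',\qquad d\triangleq n-1.$$

Partition $\mathbb R^q$ into blocks of sizes $n,n',\dots,n'$, and partition $\mathbb R^{N+1}$ into blocks of sizes $2,1,\dots,1$. Subscripts denote blocks. Throughout this section, $j$ ranges over $2,\dots,N$.

A *pair* consists of $\mathsf F\in\mathbb R^{q\times q}$ and $\mathsf C\in\mathbb R^{(N+1)\times q}$ with $\mathsf C_{1j}=0$. A *gain* is a block-diagonal matrix $\mathsf L\in\mathbb R^{q\times(N+1)}$. A pair is *assignable* if every monic real polynomial of degree $q$ equals $\det(sI-\mathsf F+\mathsf L\mathsf C)$ for some gain.

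Let $\mathcal Z$ be the space of polynomial rows

$$\zeta(s)=\sum_{k=0}^d\zeta^ks^{d-k},\qquad \zeta^k\in\mathbb R^{1\times(N+1)},\qquad \zeta_j^0=\zeta_j^1=0.$$

Division by $sI-\mathsf F$ gives

$$\zeta(s)\mathsf C=\xi(s)(sI-\mathsf F)+R(\zeta),\qquad \xi(s)=\sum_{k=0}^{d-1}\xi^ks^{d-1-k}, \tag{6}$$

where

$$\xi^0=\zeta^0\mathsf C,\qquad \xi^k=\xi^{k-1}\mathsf F+\zeta^k\mathsf C,\qquad R(\zeta)=\xi^d. \tag{7}$$

Note that $\xi_j^0=0$. Let $X$ be the matrix with rows $\xi^0,\dots,\xi^{d-1}$. Let $X_1$ have rows $\xi_1^0,\dots,\xi_1^{d-1}$, and let $X_j$ have rows $\xi_j^1,\dots,\xi_j^{d-1}$.

**Definition 1.** A *seed* for a pair consists of $\zeta\in\mathcal Z$, a gain $\mathsf L^0$, and a vector $\ell\in\mathbb R^q$ supported in block 1, such that:

- (S1) the map $R:\mathcal Z\to\mathbb R^{1\times q}$ is onto, and $R(\zeta)=0$;
- (S2) $X_1,\dots,X_N$ have full row rank;
- (S3) $\xi^{k-1}\mathsf L^0=-\zeta^k$ for $1\le k\le d$, and $X\ell=0$.

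Put $\mathsf A\triangleq\mathsf F-\mathsf L^0\mathsf C$. By (7) and (S3), $\xi^{k-1}\mathsf A=\xi^k$, and $\xi^d=0$ by (S1). Thus $\ker X$ is $\mathsf A$-invariant, contains $\ell$, and has dimension $q-d$. We call the seed *controllable* if the vectors $\mathsf A^k\ell$, $k\ge0$, span $\ker X$.

**Lemma 1.** *A pair with a controllable seed is assignable.*

*Proof.* Take as parameters a row $\theta\in\mathcal Z$ and a monic polynomial $a(s)=s^d+\sum_{k=1}^da_ks^{d-k}$. By (S2), fixed right inverses of the $X_i$ give a vector $g$ supported in block 1 and a gain $\Delta$ such that

$$\xi^{k-1}g=a_k,\qquad \xi^{k-1}\Delta=a_k\theta^0-\theta^k,\qquad 1\le k\le d.$$

For $k=1$, block $j$ of the second equation reads $0=0$. For $t\ne0$, set

$$\mathsf L=\mathsf L^0+(t^{-1}\ell+g)\zeta^0+\ell\theta^0+t\Delta. \tag{8}$$

This matrix is block diagonal because $\ell$, $g$, $\zeta^0$, and $\theta^0$ are supported in block 1.

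Let $Y$ be a right inverse of $X$. Write $e=\omega+tYz$ with $\omega\in\ker X$ and $z\in\mathbb R^d$, so that $z_k=\xi^{k-1}e/t$. With $z_{d+1}\triangleq0$, the equation $\dot e=(\mathsf F-\mathsf L\mathsf C)e$ becomes

$$\begin{aligned}\dot z_k&=z_{k+1}-a_kz_1-(a_k\theta^0-\theta^k)\mathsf Ce,\\ \dot\omega&=\mathsf A\omega-\ell(z_1+\theta^0\mathsf Ce)+t(I-YX)(\mathsf AYz-gz_1-\Delta\mathsf Ce).\end{aligned} \tag{9}$$

The matrix of (9) is polynomial in $(t,a,\theta)$. Hence so is its characteristic polynomial $\pi_t(a,\theta)$, which is therefore defined at $t=0$.

At $t=0$, system (9) is the single-input plant $(\mathsf A|_{\ker X},\ell,\mathsf C)$ in negative feedback with an order-$d$ realization of $\theta(s)/a(s)$. Let $\chi$ be the characteristic polynomial of $\mathsf A|_{\ker X}$, and write $\mathsf C(sI-\mathsf A)^{-1}\ell=\nu(s)/\chi(s)$. Then

$$\pi_0(a,\theta)=a\chi+\theta\nu. \tag{10}$$

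We show that (10) takes every monic value of degree $q$, as in the compensator design of Brasch and Pearson [13]. Let $R_0$ be the remainder map in (6) with $\mathsf A$ in place of $\mathsf F$. For any element of $\mathcal Z$, replacing $\zeta^k$ by $\zeta^k+\xi^{k-1}\mathsf L^0$ for $k\ge1$ turns (7) into the same recursion for $\mathsf A$. The new row lies in $\mathcal Z$ because $\xi_j^0=0$. Thus $R_0$ is onto by (S1). Moreover,

$$\theta\nu/\chi=\text{polynomial}+R_0(\theta)(sI-\mathsf A)^{-1}\ell.$$

By controllability, the last term ranges over all strictly proper fractions with denominator $\chi$. Given a monic $\varphi$ of degree $q$, we can therefore choose $\theta$ with $\theta\nu\equiv\varphi\pmod\chi$. Since $\deg(\theta\nu)<q$, the polynomial $a=(\varphi-\theta\nu)/\chi$ is monic of degree $d$, and $\pi_0(a,\theta)=\varphi$.

The map $\pi_0$ is affine and onto, so it is a submersion. By the implicit function theorem, $\pi_t(a,\theta)=\varphi$ has a real solution for all small $t$. For $t\ne0$, equation (8) gives the required gain. ∎

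### B. From One Example to Generic Data

**Lemma 2.** *A seed for one pair extends to a rational function of the pair, regular at that pair, whose values are seeds on a Zariski-open set containing it. If the original seed is controllable, the pair lies in a Zariski-open set of assignable pairs.*

*Proof.* At the given pair, the linear system $R(\zeta)=0$ has a surjective coefficient map. Select a nonzero maximal minor, freeze the remaining unknowns, and apply Cramer's rule. This extends $\zeta$ rationally. By (S2), the same procedure extends $\mathsf L^0$ and $\ell$ as solutions of (S3).

The rank conditions persist wherever finitely many rational functions are defined and nonzero. So does controllability, since the vectors $\mathsf A^k\ell$ always lie in $\ker X$. Lemma 1 gives the last claim. ∎

The seed is thus obtained by solving linear equations, which keeps it real over the whole Zariski-open set. It remains to find one example, and a weakly coupled one suffices.

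**Lemma 3.** *Put $h\triangleq n'-n+2$, and assume $h\le n-2$ and $h(N-1)\le n-1$. There exist $b_j\in\mathbb R^n$ and $k_j\in\mathbb R^{1\times n'}$ with the following property. Let*

$$\mathsf F_\varepsilon=\operatorname{diag}(J_n,J_{n'},\dots,J_{n'})-\varepsilon\mathsf G,\qquad \mathsf C_\varepsilon=\operatorname{diag}([I_2\ 0],c,\dots,c)-\varepsilon\mathsf H.$$

*Suppose that $\mathsf G_{1j}=b_jk_j$, that $\mathsf G_{j1}=\iota_{n'}c$, and that the first block row and first block column of $\mathsf H$ vanish. The other blocks are arbitrary. Then, for all small $\varepsilon\ne0$, the pair $(\mathsf F_\varepsilon,\mathsf C_\varepsilon)$ lies in a Zariski-open set of assignable pairs.*

Appendix A contains the proof.

### C. Separation Principle

**Theorem 1.** *Let $n\ge N\ge2$, $m_i,p_i\ge1$, and $p>N$. Fix $\eta$ and $\mathcal L$, with $\mathcal L=0$ allowed. For generic $(A,B,C,K)$, the following hold.*

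1. *For every $\rho>0$, there are real gains $L_i$ such that all eigenvalues of $A_e(\mathcal L)$ have real part less than $-\rho$.*
2. *If $n\ge2N$, every monic real polynomial of degree $Nn$ is the characteristic polynomial of $A_e(\mathcal L)$ for some real gains $L_i$.*

*Proof.* Relabel the agents so that $p_1\ge2$. By setting columns of the gains to zero, we may assume $p_1=2$ and $p_j=1$. Let $\mathcal D$ be the space of all $(\mathsf F,\operatorname{diag}(C_i))$ with $\mathsf F\in\mathbb R^{Nn\times Nn}$ arbitrary. For each claim, we find a Zariski-open set $\mathcal U\subseteq\mathcal D$ on which the claim holds and which contains a point of the form (4) with $\mathcal L=0$.

That point comes from the data

$$A=J_n-\varepsilon\sum_iG_i,\qquad B_iK_i=\varepsilon G_i,\qquad C_1=[I_2\ 0],\qquad C_j=c, \tag{11}$$

where $G_1=\iota_nc$ and the $G_j$ have rank one. Such data exist for all $m_i\ge1$, and they give $\mathsf F=I_N\otimes J_n-\varepsilon\mathcal I[G_1\ \cdots\ G_N]$.

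*Claim 2.* Take $n'=n$, so that $h=2$. The inequalities of Lemma 3 follow from $n\ge2N$. With $G_j=b_jk_j$, the lemma supplies $\mathcal U$.

*Claim 1 for $n\ge3$.* We pass to reduced-order observers. Assume that the first entry of each $C_j$ is nonzero, and replace the first coordinate of $e_j$ by $r_j\triangleq C_je_j$. Let $e'$ collect $e_1$ and the remaining coordinates of the $e_j$. In the coordinates $(r,e')$, write

$$\mathsf F=\begin{bmatrix}*&\mathsf Q\\ *&\mathsf F'\end{bmatrix},\qquad \mathsf C'\triangleq\begin{bmatrix}[C_1\ 0\ \cdots\ 0]\\ \mathsf Q\end{bmatrix}.$$

Then $(\mathsf F',\mathsf C')$ is a pair with $n'=n-1$, and it depends rationally on $(\mathsf F,\mathsf C)$.

Given a gain $\mathsf L'$ for this pair, set $L_1=L_1'$ and $L_j=\kappa[1\ \ L_j'^\top]^\top$. Replacing $e_j'$ by $e_j'-L_j'r_j$ transforms $\mathsf F-\mathsf L\mathsf C$ into

$$\begin{bmatrix}-\kappa I+*&*\\ *&\mathsf F'-\mathsf L'\mathsf C'\end{bmatrix},$$

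where the starred blocks do not depend on $\kappa$. As $\kappa\to\infty$, the real parts of $N-1$ eigenvalues tend to $-\infty$. The other eigenvalues converge to those of $\mathsf F'-\mathsf L'\mathsf C'$. Hence Claim 1 holds whenever the reduced pair is assignable.

Now $h=1$, and the inequalities of Lemma 3 follow from $n\ge3$ and $n\ge N$. With $G_j=b_j[0\ \ k_j]$, the reduced pair of (11) has the form required by the lemma. In particular, the first block column of $\mathsf H$ vanishes because $cG_1=0$. We take $\mathcal U$ to be the preimage of the set supplied by the lemma.

*Passage to generic data.* Let $(\mathsf F,\mathsf C)\in\mathcal U$ be the point just constructed. Fix $\tau>0$ so large that $(\mathsf F-\tau^{-1}\eta\mathcal L\otimes I_n,\mathsf C)\in\mathcal U$. Consider the data whose matrices (4), with the first divided by $\tau$, belong to $\mathcal U$. These data form a Zariski-open set. It is nonempty because it contains (11) with $A$ and $B$ multiplied by $\tau$. Both claims are invariant under positive scaling of $\mathsf F$, so they hold on this set.

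*Claim 1 for $n=N=2$.* Generically, $C_1$ is invertible and $(\mathsf F_{22},C_2)$ is observable. Place the eigenvalues of $\mathsf F_{22}-L_2C_2$, set $L_1=\kappa C_1^{-1}$, and let $\kappa\to\infty$. ∎

For a generic plant of these dimensions, almost every stabilizing $K$ can therefore be designed first and then implemented by (2) without communication. The hypothesis $p>N$ cannot be removed from Claim 2.

**Proposition 2.** *Let $N\ge2$, let $n$ be odd, and let $p_i=1$ for all $i$. Let $\varphi$ be a monic real polynomial of degree $Nn$ with at most one real root, counted with multiplicity. On a nonempty open set of data with $A_{bk}$ Hurwitz, no real gains give $\det(sI-A_e(0))=\varphi$.*

*Proof.* For unit vectors $(L_i,M_i)\in\mathbb R^{n+1}$, define

$$\pi(s)=\det\begin{bmatrix}sI-\mathsf F&-\operatorname{diag}(L_i)\\ \mathsf C&\operatorname{diag}(M_i)\end{bmatrix}.$$

If some gains achieve $\varphi$, normalizing the vectors $(L_i,1)$ gives $\pi\in\mathbb R\varphi$.

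Take $K=0$, with $A$ Hurwitz and each $(A,C_i)$ observable. Then $\pi=\prod_if_i$, where

$$f_i=M_i\det(sI-A)+C_i\operatorname{adj}(sI-A)L_i.$$

Each $f_i$ has degree at most $n$ and is nonzero by observability. If $\pi\in\mathbb R\varphi$, every $f_i$ has the odd degree $n$, so $\varphi$ has at least $N$ real roots. This is impossible. The compact set of polynomials $\pi$ thus has positive distance from the line $\mathbb R\varphi$, and the same holds for all nearby data. ∎

## V. Joint Design of Gains and Safety Certificates

Theorem 1 need not cover structured plants, such as those in which no agent observes the whole state. For these plants, $K$ cannot always be prescribed. For example, take $\dot x=x+u_1+u_2$ with $C_1=1$, $C_2=0$, $K_1=0$, and $K_2=-2$. Then $\dot e_2=e_2$ under disconnection, whatever the observer gains. We now let $K$ vary and obtain an exact condition.

### A. Reduction to One Agent

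For a set $\mathcal S$ of agents, let $B_{\mathcal S}$ and $C_{\mathcal S}$ collect their input and output matrices. The plant is *strongly connected* if $C_{\mathcal S^c}(sI-A)^{-1}B_{\mathcal S}\not\equiv0$ for every nonempty proper $\mathcal S$. This is a property of the plant and does not involve the communication graph. In this section we also allow $N=1$.

**Lemma 4.** *For a strongly connected plant, there exist $D_1,\dots,D_N$ such that every uncontrollable eigenvalue of $(A_D,B_1)$ and every unobservable eigenvalue of $(A_D,C_1)$ is a fixed mode.*

This is a form of the reduction in [12]. Appendix B gives a short proof for completeness.

### B. Exact Stabilization Condition

**Theorem 2.** *For every plant (1), the following are equivalent.*

1. *Every fixed mode has negative real part.*
2. *There exist $K_i$ and $L_i$ for which $A_{bk}$ and $A_e(0)$ are Hurwitz.*
3. *There exist $K_i$, $L_i$, and $P_i\succ0$ for which $A_{bk}$ is Hurwitz and $\bar P=\operatorname{diag}(P_1,\dots,P_N)$ satisfies (5).*

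*Proof.* Statement 3 implies Statement 2. Under full disconnection, (2) is a local LTI controller, so Statement 2 implies Statement 1 by [11]. We prove that Statement 1 implies Statement 3 by induction on $N$.

*Strongly connected plants.* This case includes $N=1$. Take the $D_i$ from Lemma 4, and set

$$K_j=D_jC_j\quad(j\ge2),\qquad A_1=A+\sum_{j\ge2}B_jK_j.$$

Since $A_1=A_D-B_1D_1C_1$, the triple $(A_1,B_1,C_1)$ is stabilizable and detectable. Choose $K_1$ and $L_1$ so that $A_{bk}=A_1+B_1K_1$ and $A_1-L_1C_1$ are Hurwitz. Let $P$ and $P'$, respectively, solve their Lyapunov equations with right-hand side $-I$. Set

$$L_j=\kappa P^{-1}C_j^\top\quad(j\ge2),\qquad V=\sigma e_1^\top P'e_1+\sum_{j\ge2}e_j^\top Pe_j.$$

Along $\dot e=A_e(0)e$, we have $\dot V=Q(e)-2\kappa\sum_{j\ge2}\|C_je_j\|_2^2$, where the quadratic form $Q$ does not depend on $\kappa$. On the subspace where $C_je_j=0$ for all $j\ge2$, we also have $K_je_j=0$ for those $j$. There,

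$$Q(e)=-\sigma\|e_1\|_2^2-\sum_{j\ge2}\left(\|e_j\|_2^2+2e_j^\top PB_1K_1e_1\right).$$

This is negative definite if $\sigma>(N-1)\|PB_1K_1\|_2^2$. By Finsler's lemma, $\dot V$ is negative definite on the whole space for large $\kappa$.

*Other plants.* Suppose that $C_{\mathcal S^c}(sI-A)^{-1}B_{\mathcal S}\equiv0$ for a nonempty proper $\mathcal S$. Choose coordinates $x=(x',x'')$ adapted to the reachable subspace of $(A,B_{\mathcal S})$. For $i\in\mathcal S$ and $j\notin\mathcal S$,

$$A=\begin{bmatrix}A'&*\\0&A''\end{bmatrix},\quad B_i=\begin{bmatrix}B_i'\\0\end{bmatrix},\quad C_i=[C_i'\ \ *],\quad B_j=\begin{bmatrix}*\\B_j''\end{bmatrix},\quad C_j=[0\ \ C_j''].$$

Every $A_D$ is block triangular. Hence the fixed modes of the primed plant, with agents $\mathcal S$, and of the double-primed plant, with agents $\mathcal S^c$, are fixed modes of (1). Apply the induction hypothesis to both plants, omitting any of order zero, and extend their gains by zero blocks.

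The matrix $A_{bk}$ is then block triangular and Hurwitz. Order the errors in the four groups

$$(e_j'')_{j\notin\mathcal S},\qquad(e_i'')_{i\in\mathcal S},\qquad(e_i')_{i\in\mathcal S},\qquad(e_j')_{j\notin\mathcal S}.$$

In this order, $A_e(0)$ is block lower triangular. Its diagonal blocks are $A_e''(0)$, $I\otimes A_{bk}''$, $A_e'(0)$, and $I\otimes A_{bk}'$. Each has a strict quadratic Lyapunov function that is a sum over agents. A weighted sum of the four, with each weight sufficiently small relative to the preceding ones, is a strict Lyapunov function for the cascade. It is again a sum over agents. ∎

Replacing $A$ by $A+\rho I$ shifts $A_{bk}$, $A_e(0)$, and the fixed modes by $\rho$. Thus the fixed modes are also the only limit on the decay rate under joint design.

## VI. Case Study

### A. Agents That Cannot See What They Drive

Consider

$$\dot x_1=x_1+u_2,\qquad \dot x_2=x_2+u_1,\qquad y_1=x_1,\qquad y_2=x_2.$$

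Each agent drives an unstable state that it cannot observe. Static local feedback cannot stabilize this plant, since $\operatorname{tr}A_D=2$. Choose

$$K_1=[-4\ \ {-4}],\quad K_2=[0\ \ 1],\quad L_1=[4\ \ 4]^\top,\quad L_2=[-7\ \ 4]^\top.$$

Then $A_{bk}$ has characteristic polynomial $(s+1)^2$, and

$$A_e(0)=\begin{bmatrix}-3&1&0&-1\\-4&1&0&0\\0&0&1&7\\4&4&-4&-7\end{bmatrix}$$

has characteristic polynomial $s^4+8s^3+38s^2+24s+41$. This polynomial is Hurwitz because its coefficients are positive and $8\cdot38\cdot24>24^2+8^2\cdot41$. In the absence of noise, both estimation errors converge to zero without any message being sent.

### B. Locally Stabilizing Gains Can Force Communication

Let $(A,B_1,C_1)$ be a minimal realization of $(s-1)/((s-2)(s+1))$. Add an agent with $B_2=0$ and $C_2=C_1$. There are no fixed modes, so Theorem 2 applies.

Now require, as in [6], that $A-L_2C_2$ be Hurwitz. The matrix $A_e(0)$ is block triangular and has the diagonal block $A_{bk}-L_2C_2$. Since $C_2(I-A)^{-1}B_1=0$,

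$$I-A_{bk}+L_2C_2=(I-A+L_2C_2)(I-A)^{-1}(I-A_{bk}).$$

For every stabilizing $K$, the outer factors have positive determinants, while $\det(I-A)=-2$. Hence $A_e(0)$ has a real eigenvalue greater than 1. This is an instance of the parity interlacing obstruction [14].

### C. A Common Weighting Matrix Can Force Reconnection

Let $A=J_2$, $B_1=\iota_2$, and $C_1=c$. Add a relay agent with $B_2=0$ and $C_2=0$. Again there are no fixed modes.

Suppose that $\bar P=I_2\otimes P_e$ satisfies (5) for some gains. Testing (5) on $(e_1,e_2)=(\iota_2,\iota_2)$ gives $(P_e)_{12}<0$. Testing it on $(0,P_e^{-1}\iota_1)$ gives $(P_e^{-1})_{12}<0$. These inequalities are incompatible for a positive definite $2\times2$ matrix.

Thus the growth coefficient $\mu(0)$ of [6] is nonnegative for all gains and all $P_e$. The disturbance coefficient there is positive, so every disconnected agent's certificate reaches its threshold in finite time. With one weighting matrix per agent, Theorem 2 and Proposition 1 certify permanent disconnection for small disturbances.

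## VII. Conclusion and Future Work

For generic data with $n\ge N$ and more outputs than agents, the observers of [6] can implement a given feedback at any error decay rate without communication. For $n\ge2N$, their error spectrum is freely assignable. When the feedback is also designed, unstable fixed modes are the only obstruction, for every plant.

Our constructions use large gains, and we give no lower bound on the admissible disturbance size in Proposition 1. Communication may therefore still be needed at a prescribed noise level. It also remains open whether arbitrary decay rates are generically achievable when every agent has one output, and which nongeneric plants admit a given $K$.

## Appendix A: Proof of Lemma 3

For $\tau\ne0$, let $\Sigma_\tau$ multiply the $(j,1)$ blocks of a pair by $\tau$ and divide its $(1,j)$ blocks by $\tau$, for $j\ge2$. This is a linear automorphism of the space of pairs. For each gain, it conjugates $\mathsf F-\mathsf L\mathsf C$ by $\operatorname{diag}(I_n,\tau I)$, so it preserves assignability.

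As $\varepsilon\to0$,

$$\Sigma_\varepsilon(\mathsf F_\varepsilon,\mathsf C_\varepsilon)\to(\mathsf F^+,\mathsf C_0),\qquad \Sigma_{1/\varepsilon}(\mathsf F_\varepsilon,\mathsf C_\varepsilon)\to(\mathsf F^-,\mathsf C_0).$$

Both $\mathsf F^+$ and $\mathsf F^-$ have diagonal blocks $J_n,J_{n'},\dots,J_{n'}$. Their only other nonzero blocks are $\mathsf F^+_{1j}=-b_jk_j$ and $\mathsf F^-_{j1}=-\iota_{n'}c$. We construct a seed in the first limit and verify controllability in the second.

*Step 1: Choice of data.* Choose monic polynomials $f_2,\dots,f_N$ of degree $n'$ whose roots, taken together, are real, distinct, and nonzero. Let $\phi_j$ be a monic factor of $f_j$ of degree $n-2$. Define $g_j$ by

$$\frac{g_j(s)}{\phi_j(s)}=\sum_{\phi_j(\mu)=0}\frac{\gamma_\mu}{s-\mu},$$

with nonzero numbers $\gamma_\mu$ to be chosen in Step 2. Then $\deg g_j\le n-3$, and $g_j$ does not vanish at any root of $\phi_j$.

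Write $\langle f\rangle$ for the row of the first $n'$ Taylor coefficients of $f$ at zero. Then $c=\langle1\rangle$ and $\langle f\rangle J_{n'}=\langle sf\rangle$. Set $k_j=\langle g_j/\phi_j\rangle$. Let $b_j$ have first entry 1, followed by the coefficients of $\phi_j$ in descending order.

For $(\mathsf F^+,\mathsf C_0)$, equation (6) reads

$$\zeta_1[I_2\ 0]=\xi_1(sI-J_n)+R_1,\qquad \zeta_jc-(\xi_1b_j)k_j=\xi_j(sI-J_{n'})+R_j. \tag{12}$$

Consequently,

$$R_j=\left\langle\zeta_j-(\xi_1b_j)\,g_j/\phi_j\right\rangle. \tag{13}$$

*Step 2: $R$ is onto.* Taking $\zeta_1=(f,0)$ with $\deg f\le n-1$ makes $R_1$ arbitrary. It remains to make all $R_j$ arbitrary while $R_1=0$.

Take $\zeta_1=(s\beta,-\beta)$ with $\deg\beta\le n-2$. Then $R_1=0$, $\xi_1=\beta c$, and $\xi_1b_j=\beta$. In (13), the polynomial $\zeta_j$ freely adjusts the coefficients of degree at most $n-3$. The polynomial part of $\beta g_j/\phi_j$ also has degree at most $n-3$. The remaining $h$ entries of $R_j$ are therefore

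$$\sum_{\phi_j(\mu)=0}\gamma_\mu\,\beta(\mu)\,\mu^{-k-1},\qquad n-2\le k\le n'-1. \tag{14}$$

Select $h$ roots of each $\phi_j$, which is possible since $h\le n-2$. First set $\gamma_\mu=1$ at these roots and $\gamma_\mu=0$ elsewhere. Since $h(N-1)\le n-1$, the values of $\beta$ at all selected roots can be prescribed independently. Each matrix $(\mu^{-k-1})$ of size $h\times h$ is invertible. Hence (14) maps onto $\mathbb R^{h(N-1)}$. This remains true when the other $\gamma_\mu$ are small and nonzero, and we fix such a choice.

*Step 3: A seed.* Take $\zeta_1=(0,s^d)$ and $\zeta_j=g_j$. Then

$$\xi_1=(0,s^{n-2},\dots,s,1),\qquad R_1=0,\qquad \xi_1b_j=\phi_j.$$

By (13), $R_j=0$, so (S1) holds. Also, $X_1=[0\ I_d]$. At each root $\mu$ of $\phi_j$, equation (12) gives

$$\xi_j(\mu)=g_j(\mu)\,c(\mu I-J_{n'})^{-1}=g_j(\mu)\,(\mu^{-1},\dots,\mu^{-n'}). \tag{15}$$

These $n-2$ rows are independent and lie in the row space of $X_j$. This proves (S2).

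Let $\ell=\iota_1$ and $L_1^0=0$, and choose $L_j^0$ so that $\det(sI-J_{n'}+L_j^0c)=f_j$. At each root $\mu$ of $\phi_j$, we have $c(\mu I-J_{n'})^{-1}L_j^0=-1$. By (15), the polynomial $\xi_jL_j^0+g_j$ vanishes at these $n-2$ points. Its degree is at most $n-3$, so it is zero. This proves (S3).

*Step 4: Controllability.* By Lemma 2, the seed extends continuously to seeds for $\Sigma_\varepsilon(\mathsf F_\varepsilon,\mathsf C_\varepsilon)$ when $\varepsilon$ is small. Denote their gains and vectors by $\mathsf L^0_\varepsilon$ and $\ell_\varepsilon$.

The similarity associated with $\Sigma_{1/\varepsilon^2}$ fixes $\ell_\varepsilon$. We may therefore compute the dimension of the space reachable from $\ell_\varepsilon$ using $\Sigma_{1/\varepsilon}(\mathsf F_\varepsilon,\mathsf C_\varepsilon)$ with the same gain $\mathsf L^0_\varepsilon$. In the limit $\varepsilon\to0$, the first entry of block $j$ of

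$$(sI-\mathsf F^-+\mathsf L^0\mathsf C_0)^{-1}\ell$$

is $-1/(sf_j(s))$. This vector thus has at least $1+(N-1)n'=q-d$ distinct poles. The reachable space has dimension at least $q-d$ in the limit, and hence also for small $\varepsilon$. The seeds are therefore controllable for small $\varepsilon\ne0$. Apply Lemma 2 and undo $\Sigma_\varepsilon$. ∎

## Appendix B: Proof of Lemma 4

Allow complex $D=(D_1,\dots,D_N)$. Call $D$ *bad* if $A_Dx=\lambda x$ and $C_1x=0$ for some $x\ne0$ and some $\lambda$ that is not a fixed mode. The set $\mathcal S=\{i:C_ix\ne0\}$ omits agent 1. It is nonempty, since otherwise $\lambda$ would be fixed.

Put $u_i=D_iC_ix$ and $m_{\mathcal S}=\sum_{i\in\mathcal S}m_i$. Then $(x,-u_{\mathcal S})$ lies in the kernel of

$$M(\lambda)=\begin{bmatrix}\lambda I-A&B_{\mathcal S}\\C_{\mathcal S^c}&0\end{bmatrix},$$

the matrix in the fixed-mode test of [15]. With $D_{\mathcal S}$ and $D_{\mathcal S^c}$ block diagonal, every $D$ satisfies

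$$\lambda I-A_D=[I\ \ {-B_{\mathcal S^c}D_{\mathcal S^c}}]\,M(\lambda)\begin{bmatrix}I\\-D_{\mathcal S}C_{\mathcal S}\end{bmatrix}.$$

Hence $\operatorname{rank}M(\lambda)\ge n$ whenever $\lambda$ is not fixed. By strong connectivity, $\operatorname{rank}M(\lambda)\ge n+1$ for all but finitely many $\lambda$. The choices of a nonfixed $\lambda$ and a line in $\ker M(\lambda)$ therefore form a constructible set of dimension at most $m_{\mathcal S}-1$.

For each choice with $C_ix\ne0$ for all $i\in\mathcal S$, the equations $D_iC_ix=u_i$ confine $D$ to an affine subspace of codimension $m_{\mathcal S}$. Taking the union over the finitely many $\mathcal S$, we find that the bad $D$ lie in a proper algebraic subset.

The same argument for the transposed plant handles uncontrollable eigenvalues. Any real $D$ outside the two algebraic subsets proves the lemma. ∎
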